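# Near-minimax Estimation of Heterogeneous Treatment Effects Under High-dimensional Confounding, Outliers and an Unknown Unimodal Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes in observational studies may be skewed, heavy-tailed or corrupted, and the analyst rarely knows which. We determine, for each unimodal error law separately, how accurately a heterogeneous treatment effect can be estimated at a point. The model has Lipschitz coefficient functions, $k$-sparse confounding, a centered sub-Gaussian design of polynomial dimension, and errors independent of the design. Each outcome may also be an arbitrary outlier with probability at most $\pi$. The answer is an explicit rate built from a Huberized Fisher information of the Gaussian-smoothed error law. A polynomial-time estimator that knows $k$ and $\pi$, but not the law, attains this rate for every unimodal law of bounded scale and comes with a confidence interval. It needs no symmetry, moments or smoothness of the errors. With at least $n^2$ candidate confounders and $k\ge\log^9 n$, no estimator does better, even if it knows the law. Both statements require $k/n$ and $\pi$ to be polylogarithmically small, and they match up to logarithmic factors in the error, the sample size and $\pi$. For laws with a sharp edge, such as the uniform, the rate can be polynomially faster than the usual nonparametric rate, yet polynomially slower than that of an oracle who knows the confounding coefficients.

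## 1. Introduction

Heterogeneous treatment effects (HTEs) describe how the response to a treatment varies across individuals. A motivating example is the study of donepezil dosage by Qiu et al. (2026). There the effect may vary with hippocampal volume, many baseline variables may confound it, and the outcome is skewed and contains extreme values. An estimator for such data has to localize, adjust for confounders and choose a loss function without knowing the error law.

The first two tasks are well studied. Neyman-orthogonal scores remove the first-order effect of nuisance estimation (Chernozhukov et al., 2018), and the orthogonal random forest applies them under locally sparse confounding (Oprescu et al., 2019). Minimax rates are known for HTEs with smooth nuisance functions (Kennedy et al., 2024) and for one coefficient of a sparse Gaussian regression (Cai and Guo, 2017). These results do not say how the attainable accuracy depends on the error law.

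For the third task, Qiu et al. (2026) place the Huber loss inside an orthogonal forest; see also Čížek and Čížková (2026) for robust orthogonal moments. The forest theory assumes symmetric errors with more than $4/3$ moments. With $d$ effect modifiers, its error bound is slower than $n^{-1/(2+d)}$ for every error law. In their simulations, the best of the squared, Huber and quantile losses changes with the law. This raises two questions. What is the best possible accuracy for a given error law and a given proportion of outliers? Can one procedure attain it without knowing the law?

In simpler models these questions have a long history. Clipped scores are optimal under contamination (Huber, 1964; Hampel, 1974), and Chen et al. (2016) give a general minimax theory for it. Adaptation to an unknown regular law goes back to Stone (1975) and Bickel (1982), and Young et al. (2026) study it in nonparametric regression. Irregular laws allow faster rates (Ibragimov and Has'minskii, 1981), and Baraud et al. (2017), Kao et al. (2024) and Compton and Schramm (2026) construct estimators that exploit them. For a location parameter, Gupta et al. (2022, 2023) give finite-sample bounds in terms of smoothed Fisher information. Compton and Valiant (2025) nearly attain the known-law location rate over finite mixtures of symmetric log-concave laws with a common center. They also prove that this is impossible over all symmetric unimodal laws.

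In this paper we answer both questions, up to logarithmic factors, when the errors are unimodal and independent of a centered sub-Gaussian design. Outliers in the outcome may depend on all other variables. Theorem 1 gives one polynomial-time estimator and confidence interval, using the sparsity level and a bound on the outlier probability, whose accuracy is an explicit functional $R_F$ of the unknown law $F$. Theorem 2 shows that $R_F$ cannot be improved when $F$ is known, provided that there are at least $n^2$ candidate confounders and the sparsity is at least $\log^9 n$. The estimator applies Huber's clipping to a learned score of the smoothed error law, in place of the residual.

Two mechanisms explain the result. First, confounding coefficients that cannot be estimated act as additional Gaussian noise. A related effect is known for M-estimators with proportionally many regressors (El Karoui et al., 2013; Donoho and Montanari, 2016); we show that here it limits every estimator. Second, the score can be learned from the whole sample, while the effect is estimated from a local subsample. This is why adaptation over all unimodal laws is possible here, although it fails for a location parameter.

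Section 2 presents the model and the estimator. Section 3 states the theoretical results, Section 4 computes the rate in examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Methods

### 2.1 Model setup and motivation

We observe $n$ independent copies of $(Y,T,X,W)$, where

$$
Y=\theta_0(X)T+\beta_0(X)^\top W+\epsilon+\zeta,\qquad T=\ell_0(X)^\top W+\eta. \tag{1}
$$

The treatment $T$ is scalar, the effect modifier $X$ lies in $[0,1]^d$ with $d\ge1$ fixed, and $W\in\mathbb R^{d_W}$ contains the confounders. The error $\epsilon$ has law $F$. The outlier term $\zeta$ is nonzero with probability at most $\pi$. The target is $\theta_0(x_0)$ at a given $x_0\in[0,1]^d$. We write $Z=(T,W)$, $\gamma_0=(\theta_0,\beta_0)$ and $L=\log n$.

If an estimate of $\gamma_0$ has error $r$, its residuals cannot reveal features of $F$ finer than $r$. The best usable score therefore depends on the nuisance error, which in turn depends on the score. Our procedure alternates between the two and halves the error in each round.

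We split the sample into $2\lceil\log_2n\rceil+4$ folds of equal size $m\asymp n/L$, discarding any remainder. No fold is used twice.

### 2.2 A learned Huber score

Let $K(y)=(1-|y|)_+$ and $\omega(y)=\int_{y-1}^yK$. Let $\operatorname{clip}_\delta$ be the projection onto $[-\delta,\delta]$. For $x,y\ge0$ put

$$
g_\delta(x,y)=\min\left\{\frac{(x-y)^2}{x+y},\ \delta|x-y|\right\},\qquad g_\delta(0,0)=0.
$$

Given residuals $U_1,\dots,U_m$, a resolution $\sigma$ and a clipping level $\delta\le1$, define

$$
\widehat p_j=\frac1m\sum_iK(U_i/\sigma-j),\qquad \tau=\frac{L^2}{\sqrt m},\qquad S=\{j\in\mathbb Z:g_\delta(\widehat p_j,\widehat p_{j+1})\ge\tau^2\}.
$$

The estimated information and the learned score are

$$
\widehat D=\sum_{j\in S}g_\delta(\widehat p_j,\widehat p_{j+1}),\qquad
\psi(y)=\frac{\sigma}{\widehat D}\sum_{j\in S}w_j\,\omega(y/\sigma-j),\qquad
w_j=\operatorname{clip}_\delta\left(\frac{\widehat p_j-\widehat p_{j+1}}{\widehat p_j+\widehat p_{j+1}}\right).
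$$

We call $\delta$ *admissible* if $\widehat D\ge L^5(\pi\delta+\tau^{4/3})$. Only admissible scores are used.

### 2.3 Robust HTE estimation with Neyman orthogonality

Below, the Lasso with penalty $\lambda$ minimizes the mean squared residual plus $2\lambda\|\cdot\|_1$.

**Estimating the nuisance parameters.** Set $\widehat\gamma_0=0$, $r_t=L2^{-t}$ and $\sigma_t=L^3r_t$. Round $t=0,1,\dots$ consists of Steps 1 and 2.

**Step 1: Learn the score.** On a new fold, compute the residuals $Y_i-\widehat\gamma_t(X_i)^\top Z_i$. Form $(\psi,\widehat D)$ at resolution $\sigma_t$ for each power of two $\delta\in[\min(\sigma_t,1),1]$.

**Step 2: Refine the fit.** If no admissible $\delta$ satisfies

$$
m2^{-td}\widehat D\ge kL^{10}, \tag{2}
$$

go to Step 3. Otherwise take the largest such $\delta$. On a new fold, form the pseudo-outcomes

$$
\widehat\gamma_t(X_i)^\top Z_i+\psi\{Y_i-\widehat\gamma_t(X_i)^\top Z_i\}.
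$$

In each dyadic cube of side $2^{-t}$, regress them on $Z_i$ by the Lasso with penalty $r_t/\sqrt{kL}$. This defines the piecewise constant function $\widehat\gamma_{t+1}$. Since $\widehat D\le2$, the iteration stops by round $\lceil\log_2n\rceil$.

**Step 3: Fit the treatment model.** Let $h_\ell=L(k/n)^{1/(2+d)}$. On a new fold, regress $T_i$ on $W_i$ among observations with $\|X_i-x_0\|_\infty\le h_\ell$, by the Lasso with penalty $Lh_\ell/\sqrt k$. Call the result $\widehat\ell$.

**Estimating the treatment effect.** The clipping level for the effect is chosen separately from those used for the nuisance parameters.

**Step 4: Select the score and bandwidth.** For each round $t$ reached and each of its admissible levels $\delta$, put

$$
h=\left(\frac{L^2\sigma_t^2}{m\widehat D}\right)^{1/(2+d)},\qquad
\widehat R=Lh+\frac{L^2\sigma_t\pi\delta}{\widehat D}+\sigma_t\left(\frac kn\right)^{1/(2+d)}. \tag{3}
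$$

Among the pairs $(t,\delta)$ with $h\le r_t\le1$, select one that minimizes $\widehat R$. If there is none, return $\widehat\theta=0$ and $\widehat R=\infty$.

**Step 5: Solve the orthogonal equation.** Write $\widehat\gamma_t(x_0)=(\widetilde\theta,\widetilde\beta)$. On a new fold, let $\Psi(\vartheta)$ be the average of

$$
(T_i-\widehat\ell^{\,\top}W_i)\,\psi(Y_i-\vartheta T_i-\widetilde\beta^\top W_i)
$$

over observations with $\|X_i-x_0\|_\infty\le h$. The estimator $\widehat\theta$ minimizes $|\Psi(\vartheta)|$ over $\vartheta\in\widetilde\theta+h\mathbb Z$ with $|\vartheta-\widetilde\theta|\le2r_t$. The confidence interval is $\widehat\theta\pm\widehat R$.

The procedure consists of polynomially many histograms, Lasso fits and grid evaluations. Its only inputs besides the data and $x_0$ are $k$ and $\pi$.

## 3. Theoretical Properties

Fix constants $A,B\ge2$ and put $\Lambda=L^{4d+12}$.

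**Assumption 1.** The density of $X$ lies between $1/B$ and $B$. The functions $\theta_0,\beta_0,\ell_0$ are bounded by $B$ and $B$-Lipschitz in the Euclidean norm. For each $x$, the vectors $\beta_0(x)$ and $\ell_0(x)$ have at most $k$ nonzero entries.

**Assumption 2.** $\mathbb E(W\mid X)=0$ and $\mathbb E(\eta\mid X,W)=0$. For every unit vector $u$,

$$
\mathbb E\{(u^\top W)^2\mid X\}\ge 1/B,\qquad \mathbb E\{e^{(u^\top W)^2/B^2}\mid X\}\le2.
$$

The same two inequalities hold for $\eta$ given $(X,W)$.

**Assumption 3.** The error $\epsilon\sim F$ is independent of $(X,W,T)$, and $F$ gives probability at least $1/B$ to some interval of length one. The outlier term satisfies $\mathbb P(\zeta\ne0\mid X)\le\pi$.

**Assumption 4.** $d_W\le n^A$, $1\le k\le n/(L\Lambda)$ and $0\le\pi\le1/(L\Lambda)$.

Let $\mathcal P(F)$ be the class of models (1) that satisfy Assumptions 1–3 with error law $F$. The supports in Assumption 1 may change with $x$. The interval condition only fixes the scale of $F$, which may depend on $n$ and need not have any moments. Both the occurrence and the size of an outlier may depend on $(X,W,T,\epsilon)$. We call $F$ *unimodal* if, apart from a possible atom at a mode, it has a density that is nondecreasing to the left of that mode and nonincreasing to the right.

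We now define the rate. Let $H_\delta(x)=x^2$ for $|x|\le\delta$ and $H_\delta(x)=2\delta|x|-\delta^2$ otherwise. Let $q_\sigma$ be the density of $F*\mathcal N(0,\sigma^2)$, and put

$$
J(\sigma,\delta)=\int H_\delta\left(\frac{\sigma q_\sigma'}{q_\sigma}\right)q_\sigma,\qquad
\mathcal I(\sigma,\pi)=\sup_{\delta>0}\{J(\sigma,\delta)-\pi\delta\}.
$$

Thus $\mathcal I(\sigma,0)$ is $\sigma^2$ times the Fisher information of $q_\sigma$, and $\mathcal I(\sigma,\pi)$ discounts the part that outliers can mask. Define

$$
\rho=\inf\{\sigma>0:n\sigma^d\,\mathcal I(\sigma,\pi)\ge k\},\qquad
h_*=\inf\{h>0:nh^{2+d}\,\mathcal I(\rho,\pi\rho/h)\ge\rho^2\}, \tag{4}
$$

and

$$
R_F(n,\pi)=h_*+\rho\left(\frac kn\right)^{1/(2+d)}. \tag{5}
$$

Here $\rho$ is the resolution to which the outcome model can be fitted. The term $h_*$ is the error of a robust local estimate when the errors have been blurred at that resolution. The last term is the product of the two nuisance errors.

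**Theorem 1 (Adaptive estimation and inference).** *Suppose that Assumptions 1–4 hold and $F$ is unimodal. There are $c>0$ and $n_0$, depending only on $(d,A,B)$, such that for $n\ge n_0$, with probability at least $1-e^{-cL^2}$,*

$$
|\widehat\theta-\theta_0(x_0)|\le\widehat R\le R_F(n/\Lambda,\ \pi\Lambda).
$$

**Theorem 2 (Lower bound with a known error law).** *Let $F$ be any law, unimodal or not, that gives probability at least $1/B$ to some interval of length one. Suppose that Assumption 4 holds, $k\ge L^9$ and $d_W\ge n^2$. For $n\ge n_0(d,A,B)$,*

$$
\inf_{\check\theta}\ \sup_{P\in\mathcal P(F)}P\left\{|\check\theta-\theta_0(x_0)|\ge L^{-4}R_F(n\Lambda,\ \pi/\Lambda)\right\}\ge\frac13,
$$

*where the infimum is over all estimators, including those that depend on $F$.*

Under the conditions of both theorems, $R_F$ is the minimax rate for each unimodal law, up to logarithmic factors in the error, $n$ and $\pi$. In the same sense, nothing is lost by not knowing the law or by requiring polynomial time. The interval is also of optimal length in this sense, because Theorem 2 applies to the midpoint of any competing interval.

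**Remark.** Without outliers, (5) reduces to

$$
R_F(n,0)=\rho\left\{k^{-1/(2+d)}+(k/n)^{1/(2+d)}\right\}.
$$

The error law enters only through the factor $\rho$. The second term dominates exactly when $k>\sqrt n$, whatever the law.

## 4. Examples

For the following laws the rate is polynomial in $n$ and $\pi$, so the bounds of Theorems 1 and 2 differ only by a power of $\log n$.

**Corollary 1.** *Fix $F$, and let $k/n$ and $\pi$ be sufficiently small. The constants below may depend on $F$.*

*(i) If $F$ has finite Fisher information, then*

$$
R_F\asymp n^{-1/(2+d)}+(k/n)^{2/(2+d)}+\pi.
$$

*(ii) Suppose that $F$ is supported on $(y_0,\infty)$, has a nonincreasing density there, and satisfies $F(y_0+y)\asymp y^\alpha$ as $y\downarrow0$, where $0<\alpha\le1$. Then $\rho\asymp(k/n)^{1/(\alpha+d)}+\pi^{1/\alpha}$ and*

$$
R_F\asymp(\rho^{2-\alpha}/n)^{1/(2+d)}+\pi\rho^{1-\alpha}+\rho\,(k/n)^{1/(2+d)}.
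$$

With one effect modifier the rates are as follows. The first two rows include all five error laws simulated by Qiu et al. (2026).

| Error law | $R_F$ for $d=1$ |
|---|---|
| Normal, Student $t$, finite centered normal mixture | $n^{-1/3}+(k/n)^{2/3}+\pi$ |
| Uniform, exponential, Pareto | $k^{1/6}n^{-1/2}+(k/n)^{5/6}+\pi$ |
| $\chi^2_1$ | $k^{1/3}n^{-2/3}+k/n+\pi(k/n)^{1/3}+\pi^2$ |

The second row shows a limit of orthogonalization. Take $\pi=0$. An oracle that knows $\beta_0$ can subtract $\beta_0(X)^\top W$, treat $T$ as the treatment residual and apply Theorem 1 with $k=1$. Its error is $n^{-1/2}$ up to logarithms. Under the conditions of Theorem 2, every estimator that does not know $\beta_0$ loses a factor $k^{1/6}$, up to logarithms. The proof shows that this loss remains when $\ell_0$ is known to be zero.

In the third row, outliers and confounders interact. The confounders blur the peak of the error density, and this increases the bias that outliers can cause.

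## 5. Discussion

For unimodal errors independent of the design, the choice of loss in robust HTE estimation has a nearly optimal data-driven solution: learn the score at the resolution allowed by the confounders, and clip it at the level required by the outliers.

Several limitations remain. Unlike Qiu et al. (2026), we do not let the error law depend on the covariates except through the outlier term, and we assume a centered design. The logarithmic factors were chosen for short proofs and are too conservative for practice; we report no numerical results. The lower bound does not cover $d_W<n^2$, and we have not matched it for laws that are not unimodal.

## Supplementary Materials

Constants $c,C>0$ depend only on $(d,A,B)$, and $n$ is large. "With high probability" (w.h.p.) means with probability at least $1-e^{-cL^2}$. This property is preserved under intersections of polynomially many events.

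The function $H_\delta$ is convex, and for $b>0$,

$$
\min(x^2,\delta|x|)\le H_\delta(x)\le2\min(x^2,\delta|x|),\quad H_\delta(bx)\le\max(1,b^2)H_\delta(x),\quad H_{b\delta}(bx)=b^2H_\delta(x).
$$

Its perspective $(x,y)\mapsto yH_\delta(x/y)$ is jointly convex, subadditive, nondecreasing in $|x|$ and nonincreasing in $y$.

### S.1 Properties of the Information and the Learned Score

**Lemma S.1 (Smoothed information).** *For $\sigma'\ge\sigma$ and any $a$,*

$$
\int H_\delta(aq_{\sigma'}'/q_{\sigma'})\,q_{\sigma'}\le\int H_\delta(aq_\sigma'/q_\sigma)\,q_\sigma. \tag{S.1}
$$

*Under the interval condition of Assumption 3, if $k/n$ and $\pi$ are sufficiently small, then*

$$
(k/n)^{1/d}\le\rho\le1,\qquad n\rho^d\mathcal I(\rho,\pi)=k,\qquad 0<h_*\le\rho,
$$

*and the inequality defining $h_*$ holds at $h=\min(2h_*,\rho)$.*

*Proof.* The score of $q_{\sigma'}$ is a conditional expectation of the score of $q_\sigma$, so Jensen's inequality gives (S.1). Hence $J(\sigma',\delta)\le(\sigma'/\sigma)^2J(\sigma,\delta)$. Also $J\le1$, because $\sigma q_\sigma'/q_\sigma$ is a conditional expectation of a standard normal variable. Therefore $\rho\ge(k/n)^{1/d}$ and

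$$
\mathcal I(\sigma',\pi)\le\mathcal I(\sigma,\pi)+(\sigma'/\sigma)^2-1. \tag{S.2}
$$

The interval condition gives $\int|q_1'|\ge\sup q_1\ge c$. For $\sigma\le1$, (S.1) and Jensen's inequality give $J(\sigma,\delta)\ge H_\delta(c\sigma)$. Taking $\delta=c\sigma$,

$$
\mathcal I(\sigma,\pi)\ge c\sigma(c\sigma-\pi), \tag{S.3}
$$

so $\rho\le1$. Approaching $\rho$ from each side in (S.2) gives $n\rho^d\mathcal I(\rho,\pi)=k$. Finally, $nh^{2+d}\mathcal I(\rho,\pi\rho/h)$ is nondecreasing in $h$, tends to zero as $h\downarrow0$, and equals $k\rho^2$ at $h=\rho$. ∎

Until the end of Section S.3, $F$ is unimodal. At resolution $\sigma$, write

$$
p_j(e)=\mathbb EK\{(\epsilon+e)/\sigma-j\},\qquad p_j=p_j(0),\qquad D(\sigma,\delta)=\sum_jg_\delta(p_j,p_{j+1}).
$$

We repeatedly use

$$
g_\delta(x,z)\le8\{g_\delta(x,y)+g_\delta(y,z)\}. \tag{S.4}
$$

If $y$ is not between $x$ and $z$, this holds because $g_\delta$ increases as one argument moves away from the other. Otherwise, one of the two gaps is at least $|x-z|/2$, and the corresponding denominator is at most $2(x+z)$.

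**Lemma S.2 (Binned information).** *For all $\sigma,\delta>0$ the following hold.*

1. *$J(\sigma,\delta)\le CD(\sigma,\delta)$.*
2. *$D(\sigma,\delta)\le CbD(b\sigma,\delta/b)$ for every integer $b\ge1$.*
3. *If $v_j$ is an average of values $p_j(e)$ with $|e|\le\sigma/L^2$, then $\sum_jg_\delta(v_j,p_j)\le CL^{-2}D(\sigma,\delta)$.*
4. *$\sum_j\min\{g_\delta(p_j,p_{j+1}),\tau^2\}\le C\tau^{4/3}$.*
5. *Let $\bar\sigma=\min(\sigma,1)$. If $D(\sigma,\delta)\ge u\delta+v$ with $u,v\ge0$, then some power of two $\delta'\in[\bar\sigma,1]$ satisfies $D(\sigma,\delta')\ge c(u\delta'+v+\bar\sigma^2)$.*

*Proof.* We first split $F$ locally into a flat part and an excess. Rescale so that $\sigma=1$, and put

$$
f_j=\min(p_{j-4},p_{j+4}),\qquad a_j=\sum_{|i-j|\le2}(p_i-f_j).
$$

On $[j-3,j+3]$, the density of $F$ is at least $p_{j-4}$ at points left of the mode and at least $p_{j+4}$ at points right of it. So $\nu_j=F-f_j\,\mathrm{Leb}$ is a nonnegative measure on that interval. Each term of $a_j$ is therefore nonnegative, and $\nu_j([j-2,j+2])\le a_j$.

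We have $a_j\le5(p_i-f_j)$ for some $|i-j|\le2$, and $f_j$ is itself a term of the sequence within six places of $p_i$. By (S.4),

$$
\sum_jg_\delta(f_j,f_j+a_j)\le CD(1,\delta). \tag{S.5}
$$

We also use the fact that, if $x,y\ge f$ and $|x-y|\le a$, then

$$
g_\delta(x,y)\le|x-y|\min\{a/(2f+a),\delta\}. \tag{S.6}
$$

*Part 1.* Write $F=\sum_jf_jK(\cdot-j)\,\mathrm{Leb}+\sum_jK(\cdot-j)\nu_j$. The first term has a piecewise linear density with slope $f_{j+1}-f_j$ on $(j,j+1)$. Since $p_j-f_j\in[0,a_j]$ and $p_j-f_{j+1}\in[0,a_{j+1}]$, this slope is at most $a_j+a_{j+1}$ in absolute value. Also $F([j-3,j+3])\ge f_j+a_j$. With $\phi_\pm(y)=e^{-y^2/2\pm3|y|}$, it follows that

$$
|q_1'(y)|\le C\sum_ja_j\phi_+(y-j),\qquad q_1(y)\ge c\sum_j(f_j+a_j)\phi_-(y-j).
$$

Both $\phi_+$ and $\phi_+^2/\phi_-$ are integrable. Subadditivity of the perspective gives

$$
J(1,\delta)\le C\sum_j\min\{a_j^2/(f_j+a_j),\delta a_j\},
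$$

and (S.5) applies.

*Part 2.* Use the decomposition at resolution $b\sigma$. For $bi\le j\le bi+b$, the probabilities at resolution $\sigma$ satisfy $p_j=f_i/b+x_j$, where $x_j\ge0$ and $\sum_jx_j\le a_i$. By (S.6),

$$
\sum_{j=bi}^{bi+b-1}g_\delta(p_j,p_{j+1})\le2a_i\min\left\{\frac{ba_i}{2f_i+a_i},\delta\right\}=2b\,g_{\delta/b}(f_i,f_i+a_i).
$$

Sum over $i$ and use (S.5).

*Part 3.* A shift does not change the contribution of the flat part, and $K$ is 1-Lipschitz. Hence $v_j\ge f_j$ and $|v_j-p_j|\le a_j/L^2$. Apply (S.6) and (S.5).

*Part 4.* Apart from a bounded number of indices, $(p_j)$ is monotone on each side of the mode. Since $\sum_jp_j=1$, the variation of $\sqrt{p_j}$ more than $N$ places from the mode is at most $CN^{-1/2}$. Also $\min\{g_\delta(x,y),\tau^2\}\le\sqrt2\,\tau|\sqrt x-\sqrt y|$. The sum is thus at most $C(N\tau^2+\tau N^{-1/2})$. Take $N=\lceil\tau^{-2/3}\rceil$.

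*Part 5.* Return to the original scale and let $\Delta=\sum_j|p_j-p_{j+1}|$. The interval condition gives $\Delta\ge\max_jp_j\ge c\bar\sigma$. Jensen's inequality with weights $(p_j+p_{j+1})/2$ gives

$$
H_\delta(\Delta/2)\le D(\sigma,\delta)\le\delta\Delta.
$$

Hence $D(\sigma,\delta)\asymp\delta\Delta$ for $\delta\le\bar\sigma$, and $D(\sigma,\bar\sigma)\ge c\bar\sigma^2$. Moreover, $D$ is nondecreasing in $\delta$ and constant for $\delta\ge1$. It suffices to project $\delta$ onto $[\bar\sigma,1]$ and round up to a power of two. ∎

Fix a round $t$ and condition on the earlier folds. Write $r=r_t$, $\sigma=\sigma_t$, $D=D(\sigma,\delta)$ and $\varphi=\pi\delta+\tau^{4/3}$. For a learned score $\psi$, treated as a fixed function, put

$$
\mu(e)=\mathbb E\psi(\epsilon+e)-\mathbb E\psi(\epsilon).
$$

**Lemma S.3 (Learned score).** *Suppose that $\sup_x\|\widehat\gamma_t(x)-\gamma_0(x)\|\le r$. W.h.p., for every level $\delta$ in Step 1:*

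1. *$\widehat D+\varphi\asymp D+\varphi$.*
2. *If $\delta$ is admissible and $|e|\le Lr$, then $|\mu'(e)-1|\le C/L$ and $\mathbb E\psi^2(\epsilon+e)\le2\sigma^2/\widehat D$.*

*Every admissible score also satisfies $|\psi|\le\sigma\delta/\widehat D$ and $|\mu'|\le2/\widehat D\le2n$.*

*Proof.* The last assertion follows from $\sum_j\omega(\cdot-j)=1$, $\omega'=K-K(\cdot-1)$ and $\widehat D\ge1/n$.

**Step 1: Histogram error.** The residuals are $\epsilon_i+e_i+\zeta_i$, where $e_i=\{\gamma_0(X_i)-\widehat\gamma_t(X_i)\}^\top Z_i$. W.h.p., all $|e_i|\le Lr=\sigma/L^2$ and at most $2\pi m+L^2$ of the $\zeta_i$ are nonzero. Let $\widetilde p_j$ be the histogram of the $\epsilon_i+e_i$. Then

$$
\sum_jg_\delta(\widehat p_j,\widetilde p_j)\le\delta\sum_j|\widehat p_j-\widetilde p_j|\le C\varphi.
$$

Given the design, $m\widetilde p_j$ is a sum of independent $[0,1]$-valued variables with mean $m\bar p_j=\sum_ip_j(e_i)$. At most $m$ of these means exceed one, and we apply Bernstein's inequality to those sums. For the others, Chernoff's bound gives $\mathbb P(m\widetilde p_j\ge L^2)\le m\bar p_je^{-L^2}$, which is summable. So w.h.p. $g_\delta(\widetilde p_j,\bar p_j)\le CL^2/m$ for all $j$.

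By (S.4) and Lemma S.2(3), for each $|e|\le Lr$ there are $z_j\ge0$ with

$$
g_\delta\{\widehat p_j,p_j(e)\}\le C\tau^2/L^2+z_j,\qquad \sum_jz_j\le C(D/L^2+\varphi). \tag{S.7}
$$

**Step 2: Information.** Let $D_j=g_\delta(p_j,p_{j+1})$, and define $\widehat D_j$ likewise. By (S.4) and (S.7) at $e=0$, each of $D_j,\widehat D_j$ is at most $C$ times the other plus $C(z_j+z_{j+1}+\tau^2/L^2)$. On $S$ the last term can be absorbed, so $\widehat D\le C(D+\varphi)$. For all $j$,

$$
D_j\le C\{\widehat D_j1(j\in S)+z_j+z_{j+1}+\min(D_j,\tau^2)\}.
$$

Summing and using Lemma S.2(4) gives $D\le C(\widehat D+D/L^2+\varphi)$. This proves part 1.

**Step 3: Slope and variance.** Let $\delta$ be admissible, so that $D\le C\widehat D$. Since $|S|\tau^2\le\widehat D$, (S.7) gives

$$
\sum_{j\in S}\ \sum_{i=j,j+1}g_\delta\{\widehat p_i,p_i(e)\}\le C\widehat D/L^2.
$$

For $|w|\le\delta\le1$, checking the two branches of $g_\delta$ shows that

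$$
|w||x-y|\le\{2w^2x\,g_\delta(x,y)\}^{1/2}+g_\delta(x,y).
$$

Also $\sum_{j\in S}w_j^2(\widehat p_j+\widehat p_{j+1})\le\widehat D$. The Cauchy–Schwarz inequality yields

$$
\sum_{j\in S}\ \sum_{i=j,j+1}|w_j|\,|\widehat p_i-p_i(e)|\le C\widehat D/L. \tag{S.8}
$$

Now $\widehat D\mu'(e)=\sum_{j\in S}w_j\{p_j(e)-p_{j+1}(e)\}$, while $\widehat D=\sum_{j\in S}w_j(\widehat p_j-\widehat p_{j+1})$. This proves the slope bound. Finally, Jensen's inequality, $\omega\le K+K(\cdot-1)$ and (S.8) give

$$
\mathbb E\psi^2(\epsilon+e)\le\frac{\sigma^2}{\widehat D^2}\sum_{j\in S}w_j^2\{p_j(e)+p_{j+1}(e)\}\le\frac{2\sigma^2}{\widehat D}.\qquad∎
$$

**Lemma S.4 (Local score averages).** *Let $\psi$ be an admissible score satisfying Lemma S.3, and work conditionally on $X$ lying in a given set. Let $V$ and $e$ be functions of $(X,Z)$ such that $\mathbb EV=0$ and both $V$ and $e/r$ have sub-Gaussian norm at most $C$. Put $U=\epsilon+e+\zeta$. Then*

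$$
|\mathbb EV\psi(U)-\mathbb EV\mu(e)|\le2L\sigma\pi\delta/\widehat D+n^{-3}.
$$

*If $N\le n$ and $N\widehat D\ge L^4$, an average of $N$ independent copies of $V\psi(U)$ is w.h.p. within $CL\sigma/(N\widehat D)^{1/2}$ of its mean.*

*Proof.* We have $\mathbb EV\psi(\epsilon+e)=\mathbb EV\mu(e)$. Since $|\psi|\le n^2$, truncating to $\{|V|\le L,\ |e|\le Lr\}$ changes expectations by at most $e^{-cL^2}$ and w.h.p. changes no summand. After truncation, outliers change the mean by at most $2L\pi\sup|\psi|$.

The truncated summands are bounded by $L\sigma/\widehat D$. By admissibility, their second moment is at most

$$
C\sigma^2/\widehat D+L^2\pi\sigma^2\delta^2/\widehat D^2\le C\sigma^2/\widehat D.
$$

Bernstein's inequality bounds the deviation by $CL\sigma/(N\widehat D)^{1/2}+CL^3\sigma/(N\widehat D)$, and the first term dominates. ∎

### S.2 Theoretical Results for the Nuisance Estimators

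**Theorem S.1.** *Under the conditions of Theorem 1, w.h.p. every round $t$ that is reached satisfies $\sup_x\|\widehat\gamma_t(x)-\gamma_0(x)\|\le r_t$ and the conclusions of Lemma S.3. Moreover, w.h.p.*

$$
\|\widehat\ell-\ell_0(x_0)\|\le CL^2(k/n)^{1/(2+d)}.
$$

*Proof.* For $u=(u_0,u_1)$ we have $u^\top Z=u_0\eta+\{u_0\ell_0(X)+u_1\}^\top W$. Hence, given $X$, the vector $Z$ is centered and sub-Gaussian, with second-moment matrix at least $cI$.

We use induction on $t$. The bound holds at $t=0$ because $r_0=L$. Suppose it holds in round $t$ and (2) is met. W.h.p. each cube contains $N\ge cm2^{-td}$ observations, so $N\widehat D\ge ckL^{10}$.

Fix a cube and let $b$ be the value of $\gamma_0$ at its center. With $e=\{\gamma_0(X)-\widehat\gamma_t(X)\}^\top Z$, the pseudo-outcome minus $b^\top Z$ is

$$
\xi=\psi(\epsilon+e+\zeta)-e+\{\gamma_0(X)-b\}^\top Z.
$$

For a unit vector $u$ and $V=u^\top Z$, Lemma S.3 gives $|\mathbb EV\{\mu(e)-e\}|\le Cr/L$. Admissibility gives $L\sigma\pi\delta/\widehat D\le r/L$, and the cube has side $r/L$. By Lemma S.4,

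$$
\|\mathbb EZ\xi\|\le Cr/L.
$$

By Lemma S.4 and Bernstein's inequality for the linear terms, each coordinate of the average of $Z\xi$ is w.h.p. within

$$
CL\sigma/(N\widehat D)^{1/2}+CLr/\sqrt N\le Cr/(L\sqrt k)
$$

of its mean. Lemma S.5 below bounds the Lasso error by $Cr/\sqrt L$. Adding the variation of $\gamma_0$ over the cube gives at most $r/2=r_{t+1}$.

For $\widehat\ell$, note that $h_\ell\le L^{-3}$ and that the window w.h.p. contains $N\ge cmh_\ell^d\ge ckL^{1+d}/h_\ell^2$ observations. With $\xi=T-\ell_0(x_0)^\top W$, we have $\|\mathbb EW\xi\|\le Ch_\ell$. The coordinatewise fluctuation is at most $CL/\sqrt N\le Ch_\ell/\sqrt k$. Lemma S.5 gives the error bound $CLh_\ell$. ∎

The proof used the following variant of the standard Lasso bound.

**Lemma S.5.** *Let $N\ge kL^3$ independent, identically distributed regressors $Z_i$, of dimension at most $n^A+1$, have sub-Gaussian norm at most $C$ and second-moment matrix $\Sigma\succeq cI$. The following holds w.h.p. Suppose that the responses are $b^\top Z_i+\xi_i$, where $b$ is $(k+1)$-sparse, and that*

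$$
N^{-1}\sum_iZ_i\xi_i=u_1+u_2,\qquad \|u_1\|\le\lambda\sqrt k,\qquad \|u_2\|_\infty\le\lambda/2.
$$

*Then the Lasso with penalty $\lambda$ has error at most $C\lambda\sqrt k$.*

*Proof.* Let $v$ be the error and $\widehat\Sigma$ the sample second-moment matrix. Comparing the objective with its value at $b$ gives

$$
v^\top\widehat\Sigma v+\lambda\|v\|_1\le2\lambda\sqrt k\|v\|+4\lambda\sqrt{k+1}\|v\|\le8\lambda\sqrt k\|v\|.
$$

By Bernstein's inequality over a net of sparse unit vectors, w.h.p. every principal submatrix of $\widehat\Sigma-\Sigma$ of order at most $2k$ has norm at most $C\{(kL+L^2)/N\}^{1/2}=o(1)$. Split $v$ into blocks of $k$ coordinates in decreasing order of magnitude. The block norms sum to at most $\|v\|+\|v\|_1/\sqrt k\le9\|v\|$. Hence $v^\top\widehat\Sigma v\ge c\|v\|^2/2$, and the result follows. ∎

### S.3 Proof of Theorem 1

We work on the event of Theorem S.1.

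**Step 1: Coverage.** Suppose that a pair $(t,\delta)$ is selected; Step 3 below shows that one is. Condition on all folds except the last. Expectations are conditional on $\|X-x_0\|_\infty\le h$.

By (3), $h\ge1/n$ and $mh^d\widehat D=(L\sigma/h)^2\ge L^8$. The window therefore w.h.p. contains $N\ge cmh^d$ observations. For a grid value $\vartheta$, the residual is $\epsilon+e+\zeta$, where

$$
e=e_W+u\eta,\qquad u=\theta_0(X)-\vartheta,\qquad e_W=\{\beta_0(X)-\widetilde\beta+u\ell_0(X)\}^\top W.
$$

Since $h\le r$, both $e$ and $e_W$ have sub-Gaussian norm at most $Cr$. Put $V=T-\widehat\ell^{\,\top}W$. Because $\mathbb E(\eta\mid X,W)=0$,

$$
\mathbb EV\mu(e)=\mathbb E\big[\eta\{\mu(e_W+u\eta)-\mu(e_W)\}\big]+\mathbb E\big[\{\ell_0(X)-\widehat\ell\}^\top W\,\mu(e)\big].
$$

By Lemma S.3, the first term is $\mathbb Eu\eta^2+O(L^{-1}\mathbb E|u|\eta^2+n^{-3})$. The second is at most $Cr\{L^2(k/n)^{1/(2+d)}+h\}$ in absolute value. In Lemma S.4, the fluctuation is at most $Ch$. Thus w.h.p., at all grid points,

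$$
\Psi(\vartheta)=\{\theta_0(x_0)-\vartheta\}\,\mathbb E\eta^2+O\left(\frac{|\theta_0(x_0)-\vartheta|+\widehat R}{L}\right).
$$

Some grid point lies within $h\le\widehat R/L$ of $\theta_0(x_0)$, so $|\Psi(\widehat\theta)|\le C\widehat R/L$. Since $\mathbb E\eta^2\ge1/B$, we obtain $|\widehat\theta-\theta_0(x_0)|\le C\widehat R/L\le\widehat R$.

**Step 2: The iteration reaches resolution $\rho$.** Put $n'=n/\Lambda$ and $\pi'=\pi\Lambda$, and compute $\rho$ and $h_*$ at $(n',\pi')$. We first prove the following claim.

*Claim.* Suppose that round $t$ is reached and that $D(\sigma_t,\delta)\ge c(u\delta+v)$ for some $\delta>0$, where $u\ge\pi'$ and $v\ge c/(n'\sigma_t^d)$. Then some admissible level $\delta'$ of that round has $\widehat D\ge c(u\delta'+v)$.

Since $d\ge1$, considering $\sigma_t\ge n'^{-1/3}$ and $\sigma_t<n'^{-1/3}$ separately shows that

$$
v+\min(\sigma_t,1)^2\ge cn'^{-2/3}.
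$$

Also $\tau^{4/3}\asymp L^{10/3}n^{-2/3}$ and $\Lambda\ge L^{16}$. The level $\delta'$ from Lemma S.2(5) therefore has $D(\sigma_t,\delta')\ge cL^7(\pi\delta'+\tau^{4/3})$. Lemma S.3(1) gives $\widehat D\ge cD(\sigma_t,\delta')$, which proves the claim.

Let $t_*$ satisfy $\rho/2<\sigma_{t_*}\le\rho$. By (S.1) and Lemma S.2(1),

$$
J(\rho,\delta)\le CD(\sigma_{t_*},\delta)\quad\text{for all }\delta. \tag{S.9}
$$

By Lemma S.1, some $\delta_1$ has $J(\rho,\delta_1)\ge\pi'\delta_1+k/(2n'\rho^d)$. For $t<t_*$, apply Lemma S.2(2) with $b=2^{t_*-t}$. Since $b\le b^d$,

$$
D(\sigma_t,\delta_1/b)\ge c\left(\pi'\frac{\delta_1}{b}+\frac{k}{n'\sigma_t^d}\right).
$$

By the claim, if round $t$ is reached, it has an admissible level with

$$
m2^{-td}\widehat D\ge ck\Lambda/L^{4d+1}=ckL^{11}.
$$

Thus (2) holds in every round before $t_*$, and round $t_*$ is reached.

**Step 3: Length.** Let $h'=\min(2h_*,\rho)$. By Lemma S.1 and (S.9), the claim applies in round $t_*$ with $u=\pi'\rho/h'$ and $v=\rho^2/(n'h'^{2+d})$. For the resulting level $\delta'$, (3) gives

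$$
h\le Ch'(L^3/\Lambda)^{1/(2+d)}\le Ch'/L^4,\qquad
\frac{L^2\sigma_{t_*}\pi\delta'}{\widehat D}\le\frac{CL^2h'}{\Lambda}.
$$

Hence $h\le r_{t_*}\le1$, so this pair is a candidate in Step 4 of the procedure. Its value of $\widehat R$ is at most $h_*+\rho(k/n')^{1/(2+d)}=R_F(n',\pi')$. ∎

### S.4 Proofs for the Lower Bound

For a pair $(G,O)$, let $\mathcal L$ be the density of its joint law with respect to the product of its marginals. Write $\mathbb E_0$ for expectation under that product, and put $\mathcal X(G;O)=\mathbb E_0(\mathcal L-1)^2$.

#### S.4.1 Proof of Theorem 2

The proof has four steps. We build $\beta_0$ from random sparse layers at all scales below $\rho$. We then use outliers to limit the information about each layer. Next we replace the layers by Gaussian noise, from fine to coarse, so that each layer helps to hide the next. Finally we compare two values of the effect under the blurred error law.

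Put $n'=n\Lambda$ and $\pi'=\pi/\Lambda$, and compute $\rho$ and $h_*$ at $(n',\pi')$. Let $X$ be uniform and let $W$ and $\eta$ be standard normal, all independent. Set $k_0=\lfloor k/L^6\rfloor$ and $M=\lfloor d_W/k\rfloor\ge n\Lambda$.

**Step 1: Two priors.** We use two kinds of random unit vector.

- A *sparse direction* uses $k_0$ disjoint groups of $M$ coordinates. It is the normalized sum of one uniformly chosen basis vector from each group.
- A *base direction* uses $M$ disjoint groups of five coordinates. It is uniform on the unit sphere of a uniformly chosen group.

Let $\chi=K/\{K^2+(1-K)^2\}^{1/2}$. For a mesh $w$ and $z\in\mathbb Z^d$, put $\chi_z(x)=\prod_l\chi(x_l/w-z_l)$. These functions are $C/w$-Lipschitz and satisfy $\sum_z\chi_z^2=1$. Within each of the $2^d$ parity classes of $z$, their supports, which we call cells, tile $\mathbb R^d$.

A *layer* of amplitude $\lambda$ is a function $\lambda\sum_z\chi_z(x)v_z$, where $z$ ranges over one parity class and the directions $v_z$ are independent. Different layers are independent and use disjoint coordinates.

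Choose $\rho_0<\dots<\rho_{j_0}=\rho$ with $\rho_{j+1}^2=(1+L^{-4})\rho_j^2$ and $n^{-4}/2\le\rho_0\le n^{-4}$. Then $j_0\le CL^5$. Let $\beta^\circ$ be the sum of the following layers, taken in this order:

- for each parity class, a layer of base directions with amplitude $\rho_0$ and mesh $n^{-3}$;
- for each $j<j_0$ and each parity class, a layer of sparse directions with amplitude $\rho_j/L^2$ and mesh $L\rho_j$.

Let $v$ be one more sparse direction, on new coordinates. With $h_0=h_*/2$ and $r_\ell=(k/n')^{1/(2+d)}$, define

$$
u(x)=L^{-3}(h_0-\|x-x_0\|)_+,\quad a(x)=L^{-2}(\rho-\|x-x_0\|)_+,\quad b(x)=(r_\ell-\|x-x_0\|)_+.
$$

For $s=\pm1$, set

$$
\theta_0=s\left(u+\frac{ab}{1+b^2}\right),\qquad \beta_0=\beta^\circ-sav,\qquad \ell_0=bv.
$$

The sparsity is at most $CL^5k_0\le k$, and at most $kM\le d_W$ coordinates are used. Squared Lipschitz constants add over layers, giving $C(n^{-2}+j_0L^{-6})=o(1)$ for $\beta^\circ$. Also $\|\beta^\circ\|=\rho\le1$. So Assumptions 1 and 2 hold. Moreover,

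$$
s\,\theta_0(x_0)\ge\tfrac12L^{-3}R_F(n',\pi'). \tag{S.10}
$$

**Step 2: Outliers.** Fix the directions and condition on $X$. Layer $l$ contributes $\lambda_l(X)V_l$ to the outcome, where $\lambda_l(X)$ does not depend on the directions. The variables $V_l$ and $V=v^\top W$ are independent standard normals. We build $Y$ in three stages, using Lemma S.6 below.

First, start from $\epsilon$ plus the base contributions, a sum with density $q_{\rho_0}$. Add the sparse layers one at a time. After adding a layer at scale $\rho_j$, replace the running sum by its modification from Lemma S.6, with

$$
G=V_l,\quad \sigma=\rho_j,\quad \kappa=L^{-2},\quad \pi_1=\pi',\quad I_0=k/(n'\rho_j^d).
$$

The lemma applies by the definition of $\rho$. It preserves marginal laws, so the final sum $E$ has density $q_\rho$.

Second, put $V^\perp=V-bT/(1+b^2)$. This variable is normal with variance $1/(1+b^2)$ and is independent of $T$. We have

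$$
\theta_0T-saV+E=suT+(E-saV^\perp).
$$

Replace $E-saV^\perp$ by its modification $E^*$, taking $G=-s(1+b^2)^{1/2}V^\perp$ and the same parameters with $\rho$ in place of $\rho_j$. Then $E^*$ is independent of $T$ and has density $q_{\sigma'}$ for some $\sigma'\ge\rho$ that does not depend on $s$.

Third, condition also on $T$. If $|T|\le L$, let $Y$ be the modification of $E^*+suT$, where $G$ is the sign $s$ and

$$
\sigma=\rho,\quad \kappa=\frac{h_0}{L^2\rho},\quad \pi_1=\frac{\pi'\rho}{h_0},\quad I_0=\frac{\rho^2}{n'h_0^{2+d}}. \tag{S.11}
$$

The lemma applies because $h_0<h_*\le\rho$. For a fixed sign, the probability of a change is at most twice the bound in the lemma. If $|T|>L$, let $Y=E^*+suT$.

If no modification changes its input, then $\zeta=0$ in (1). Hence

$$
\mathbb P(\zeta\ne0\mid X)\le CL^5(\pi'+e^{-cL^2})\le\pi+n^{-2}.
$$

Resetting $\zeta$ to zero independently with probability $n^{-2}/(\pi+n^{-2})$ gives a member of $\mathcal P(F)$. This changes the law of the sample by at most $1/n$ in total variation, so we ignore it.

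**Step 3: Replacing confounders by noise.** Condition on $X_1,\dots,X_n$. With probability $1-o(1)$, no cell of mesh $n^{-3}$ contains two observations. With probability $1-o(1)$, every other cell, and the supports of $a$ and $b$, also contain at most $2n\cdot\text{volume}+L^2$ observations.

We replace the variables $V_l$ in order, and then $V$, by standard normals that are independent of $W$ and independent across observations. At each stage, the data are a fixed randomization of the coordinates of $W$ used by that stage together with its output. The output is $V_l$ for a base layer, the modified running sum for a sparse layer, and $(T,E^*)$ for $V$. So it suffices to compare the laws of these pairs.

For a base layer, the directions are independent across observations, and Lemma S.7(2) applies.

For a sparse layer, all earlier layers have already been replaced. The outputs are therefore generated from the $V_l$ independently across observations, with $\mathcal X_i\le\min\{1,Ck/(n'\rho_j^d)\}$. In each cell,

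$$
\sum_i\mathcal X_i\le C(kL^d/\Lambda+L^2)\le k_0,
$$

since $k\ge L^9$. So Lemma S.7(1) applies.

For $V$, let $\mathcal L_T$ be the density $\mathcal L$ of the pair $(V,T)$. Explicitly,

$$
\mathcal L_T=(1+b^2)^{1/2}\exp\{V^2/2-(1+b^2)(V^\perp)^2/2\}.
$$

Since $V-V^\perp\sim\mathcal N\{0,b^2/(1+b^2)\}$ is independent of $V^\perp$, a Gaussian integral gives $\mathbb E(\mathcal L_T\mid V^\perp)=1+b^2$. The density for $\{V,(T,E^*)\}$ is the product of $\mathcal L_T$ and the density for $(V^\perp,E^*)$. Taking its expectation under the joint law gives

$$
1+\mathcal X\{V;(T,E^*)\}=(1+b^2)\{1+\mathcal X(V^\perp;E^*)\}.
$$

Here $\mathcal X(V^\perp;E^*)$ vanishes where $a=0$, and is at most $\min\{1,Ck/(n'\rho^d)\}$ elsewhere. The sum of the $\mathcal X_i$ over the whole sample is thus at most $C(k/\Lambda+L^2)\le k_0$. Lemma S.7(1) applies with a single cell.

Each of the $O(L^5)$ replacements costs at most $C(n/M)^{1/2}\le CL^{-8}$ in total variation. The total cost is $o(1)$.

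**Step 4: Two-point comparison.** After the replacements, the observations are independent, $W$ is independent of $(X,T,Y)$, and the law of $(X,T)$ does not depend on $s$. The two conditional laws of $Y$ agree when $u(X)=0$. Otherwise, if $|T|\le L$, their squared Hellinger distance is at most $2\mathcal X(s;Y)$, where $s$ is regarded as a uniform sign. By (S.11) and Lemma S.6, this is at most $C/(n'h_0^d)$.

The squared Hellinger distance for one observation is therefore at most $C/n'+e^{-cL^2}=o(1/n)$. With Step 3, the two original mixtures are $o(1)$ apart in total variation. By (S.10), an estimator with error below $L^{-4}R_F(n',\pi')$ identifies $s$. It must therefore fail with probability at least $1/2-o(1)$ under one of the mixtures. ∎

Taking $a=b=0$ in this proof gives the lower bound $L^{-4}h_*$ when $\ell_0=0$ is known.

#### S.4.2 Auxiliary lemmas

The first lemma adapts Huber's (1965) idea of censoring a likelihood ratio, so that both marginal laws are preserved.

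**Lemma S.6 (Clipping).** *Let $E$ have density $q_{\sigma'}$ with $\sigma'\ge\sigma$, and let $G$ be an independent standard normal or uniform sign. Let $O=E+aG$, where $|a|\le\kappa\sigma$ and $0<\kappa\le L^{-2}$. Suppose that $\mathcal I(\sigma,\pi_1)\le I_0$ with $I_0>0$. From $(G,O)$ and independent randomness one can generate a variable $\widetilde O$ with the same law as $O$ such that*

$$
\mathbb P(\widetilde O\ne O)\le C\kappa\pi_1+e^{-cL^2},\qquad \mathcal X(G;\widetilde O)\le\min(1,C\kappa^2I_0).
$$

*If $a=0$, then $\widetilde O=O$.*

*Proof.* Put $\delta=\min(\kappa I_0/\pi_1,1/4)$, with $\delta=1/4$ if $\pi_1=0$. Write $H=H_\delta$ and $q=q_{\sigma'}$. By the definition of $\mathcal I$, we have $J(\sigma,\delta/\kappa)\le2I_0$.

For a positive smooth path $(x_t)_{0\le t\le1}$ and $\bar x=\max(x_0,x_1)$,

$$
x_0H\left(\frac{x_1-x_0}{x_0}\right)\le4\bar xH\left(\frac{x_1-x_0}{\bar x}\right)\le4\int_0^1x_tH(\dot x_t/x_t)\,dt.
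$$

The first inequality follows by treating $x_1\le2x_0$ and $x_1>2x_0$ separately, using $\delta\le1$. The second follows from Jensen's inequality for the path $\min(x_t,\bar x)$ and monotonicity of the perspective.

Let $G'$ be an independent copy of $G$, and apply this bound along the shift from $q(y-aG')$ to $q(y-aG)$. Joint convexity and (S.1) give

$$
\mathbb E_0H(\mathcal L-1)\le4\,\mathbb E\int H\{a(G-G')q'/q\}\,q\le C\kappa^2J(\sigma,\delta/\kappa)\le C\kappa^2I_0. \tag{S.12}
$$

Let $f=\operatorname{clip}_\delta(\mathcal L-1)$ and

$$
\Pi f=f-\mathbb E_0(f\mid G)-\mathbb E_0(f\mid O)+\mathbb E_0f.
$$

Since $|\Pi f|\le1$, the function $1+\Pi f$ is a joint density with the same marginals as $\mathcal L$. Generate $\widetilde O$ from it by a maximal coupling given $G$. Because $\Pi$ is an orthogonal projection,

$$
\mathcal X(G;\widetilde O)\le\mathbb E_0f^2\le\min(1,C\kappa^2I_0).
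$$

Because $\Pi(\mathcal L-1)=\mathcal L-1$,

$$
\mathbb P(\widetilde O\ne O)=\tfrac12\mathbb E_0|\Pi(\mathcal L-1-f)|\le2\,\mathbb E_0(|\mathcal L-1|-\delta)_+.
$$

If $\delta<1/4$, the right side is at most $\mathbb E_0H(\mathcal L-1)/\delta\le C\kappa\pi_1$ by (S.12).

If $\delta=1/4$, note that the right side is an $f$-divergence. By data processing, it is at most its value when $O$ is replaced by $O'=G''+(a/\sigma)G$, with $G''$ an independent standard normal. For that pair, $|\log\mathcal L|\le CL^{-2}(1+G^2+O'^2)$. The event $|\mathcal L-1|>1/4$ thus has probability at most $e^{-cL^2}$ under both the joint and the product law, which gives the stated bound. ∎

The next lemma uses the second-moment method for sparse priors, as in Cai and Guo (2017).

**Lemma S.7 (Replacement).** *Let the $W_i$ be independent standard normal vectors.*

1. *Partition the observations into cells, with an independent sparse direction $v$ for each cell. Let $O_i$ be generated from $V_i=v^\top W_i$, independently across $i$, with $\mathcal X_i=\mathcal X(V_i;O_i)$. Suppose that $\sum_i\mathcal X_i\le k_0$ in each cell. Then the $\chi^2$-divergence of the law of $(W_i,O_i)_i$ from the product of all its marginals is at most $\exp(2\sum_{i=1}^n\mathcal X_i/M)-1$.*
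2. *For independent base directions $v_i$, the corresponding divergence for $(W_i,v_i^\top W_i)_i$ is at most $e^{n/(2M)}-1$.*

*Proof.* For part 1, take two independent directions $v,v'$ for one cell. They share $j\sim\mathrm{Bin}(k_0,1/M)$ coordinates, so $v^\top W_i$ and $v'^\top W_i$ have correlation $j/k_0$. Expanding $\mathcal L_i$ in Hermite polynomials of its first argument gives

$$
\mathbb E_0\,\mathcal L_i(v^\top W_i,O_i)\mathcal L_i(v'^\top W_i,O_i)=1+\sum_{l\ge1}(j/k_0)^lc_{il}\le1+\frac{j}{k_0}\mathcal X_i,
$$

where the $c_{il}\ge0$ sum to $\mathcal X_i$. If $x\le k_0$ is the sum of the $\mathcal X_i$ in the cell, the second moment of the cell's likelihood ratio is at most

$$
\mathbb Ee^{jx/k_0}=\{1+(e^{x/k_0}-1)/M\}^{k_0}\le e^{2x/M}.
$$

Multiply over cells.

For part 2, consider one group of five coordinates with norm $\varrho$. Given the group, the projection on a uniform unit vector has density $3(\varrho^2-y^2)_+/(4\varrho^3)$. Under the joint law, the projection $y$ is standard normal and $\varrho^2=y^2+Q$, with $Q\sim\chi_4^2$ independent of $y$. The second moment of this group's likelihood ratio is therefore

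$$
\mathbb E\int\tfrac34Q(y^2+Q)^{-3/2}\,dy=\tfrac32.
$$

Cross terms between different groups have mean one. So each observation has $\chi^2$-divergence $1/(2M)$, and the result follows by independence. ∎

### S.5 Proof of Corollary 1

Constants here may depend on $F$, and $\sigma\le1$.

(i) Smoothing does not increase Fisher information, so $J(\sigma,\delta)\le C\min(\sigma^2,\delta\sigma)$. Thus $\mathcal I(\sigma,\pi)\le C\sigma^2$, and it vanishes for $\pi\ge C\sigma$. By (S.3), it is at least $c\sigma^2$ for $\pi\le c\sigma$. Substitution in (4) gives $\rho\asymp(k/n)^{1/(2+d)}+\pi$ and $h_*\asymp n^{-1/(2+d)}+\pi$.

(ii) By Lemma S.2(1) and monotonicity of the density,

$$
J(\sigma,\delta)\le C\min(\delta,1)\sum_j|p_j-p_{j+1}|\le C\min(\delta,1)\sigma^\alpha.
$$

For $y\le y_0-\sigma$ we have $\sigma q_\sigma'(y)/q_\sigma(y)\ge1$, since $\epsilon\ge y_0$. This half-line has $q_\sigma$-probability at least $cF(y_0+\sigma)$, so $J(\sigma,1)\ge c\sigma^\alpha$.

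Hence $\mathcal I(\sigma,\pi)$ is at most $C\sigma^\alpha$, vanishes for $\pi\ge C\sigma^\alpha$, and is at least $c\sigma^\alpha$ for $\pi\le c\sigma^\alpha$. Substitution in (4) gives the stated $\rho$ and $h_*\asymp(\rho^{2-\alpha}/n)^{1/(2+d)}+\pi\rho^{1-\alpha}$. ∎

## References

Baraud, Y., Birgé, L., Sart, M., 2017. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207, 425–517.

Bickel, P.J., 1982. On adaptive estimation. *Annals of Statistics* 10, 647–671.

Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45, 615–646.

Chen, M., Gao, C., Ren, Z., 2016. A general decision theory for Huber's ε-contamination model. *Electronic Journal of Statistics* 10, 3752–3774.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

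Čížek, P., Čížková, V., 2026. Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.

Compton, S., Schramm, T., 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S., Valiant, G., 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Donoho, D., Montanari, A., 2016. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields* 166, 935–969.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B., 2013. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 110, 14557–14562.

Gupta, S., Lee, J.C.H., Price, E., 2023. Finite-sample symmetric mean estimation with Fisher information rate. *Conference on Learning Theory*. arXiv:2306.16573.

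Gupta, S., Lee, J.C.H., Price, E., Valiant, P., 2022. Finite-sample maximum likelihood estimation of location. *Advances in Neural Information Processing Systems* 35.

Hampel, F.R., 1974. The influence curve and its role in robust estimation. *Journal of the American Statistical Association* 69, 383–393.

Huber, P.J., 1964. Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Huber, P.J., 1965. A robust version of the probability ratio test. *Annals of Mathematical Statistics* 36, 1753–1758.

Ibragimov, I.A., Has'minskii, R.Z., 1981. *Statistical Estimation: Asymptotic Theory*. Springer.

Kao, Y.-C., Xu, M., Zhang, C.-H., 2024. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Conference on Learning Theory*.

Kennedy, E.H., Balakrishnan, S., Robins, J.M., Wasserman, L., 2024. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

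Oprescu, M., Syrgkanis, V., Wu, Z.S., 2019. Orthogonal random forest for causal inference. *International Conference on Machine Learning*, 4932–4941.

Qiu, Z., Wang, X., Song, X., Wang, Y., Tang, Y., 2026. Robust forest-based estimation of heterogeneous treatment effect under high-dimensional confounding. arXiv:2611.28662.

Stone, C.J., 1975. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics* 3, 267–284.

Young, E.H., Shah, R.D., Samworth, R.J., 2026. Outrigger local polynomial regression. arXiv:2603.11282.
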